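\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Gh}{\widehat{G}_n}
\newcommand{\Wt}{\widetilde{W}_{\kappa}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\ii}{\mathrm{i}}

\title{Sample Complexity of Gaussian Mixtures of\\ Many Random Polynomial Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
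We study how many observations are needed to recover a Gaussian mixture of $k_0$ experts when $k_0$ is large. The gating is covariate-free, the covariates and parameters are bounded and of fixed dimension, and the mean and variance experts are identifiable polynomials. The true weights and parameters are drawn independently across experts, from densities bounded by a power of $k_0$. We prove that maximum likelihood, with a bounded number of surplus experts, recovers every expert from $\exp(O(k_0^{1/D}\log k_0))$ observations with high probability. Here $D$ is a \emph{transcendence degree} computed from the derivatives of the expert functions. If the experts are linear in their parameters, or the covariate is scalar, or $D$ is maximal, this order is optimal over the class of laws considered. In these cases it is also optimal for each fixed regular law, up to the factor $\log k_0$ in the exponent: with $\exp(o(k_0^{1/D}))$ observations, the data are asymptotically independent of any given expert. The results extend to mixtures of Gaussians in $\R^d$ with unequal, unknown, well-conditioned covariances, for which $D=d$.
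\end{abstract}

\noindent\textbf{Keywords:} Mixture of experts, maximum likelihood estimation, sample complexity, smoothed analysis, transcendence degree.

\section{Introduction}

A Gaussian mixture of experts \citep{Jacobs91,Jordan94} explains a response $Y$ by several regression models at once. Each expert has a mean $h_1(X,\theta_1)$ and a standard deviation $h_2(X,\theta_2)$, and the observer is not told which expert produced which response. The model is made more expressive by adding experts. It is therefore natural to ask how many experts a given amount of data can identify, and how the answer depends on the form of $h_1$ and $h_2$.

Most of the theory of finite mixtures holds the number $k_0$ of components fixed and studies the exponent of the sample size $n$ \citep{Chen95,Nguyen13,HoNguyen16,HeinrichKahn18}. For mixtures of experts this study was carried out by \citet{HYJ}. They related the exponent of the over-specified maximum likelihood estimator (MLE) to quadratic relations among the derivatives of $h_1$ and $h_2^2$. The polynomial system that governs their slowest rates has since been solved by \citet{Zhang26}. The bounds of \citet{HYJ} carry a constant that depends on the true mixture and is obtained by compactness. That constant decides when the rates begin to apply, and its size was left open.

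Explicit bounds that hold for all configurations are exponential in $k_0$. For Gaussian mixtures with unequal covariances and minimum separation $\Delta$, \citet{NLRH26} obtain the factor $\Delta^{-(4k_0-3)}$. When $\Delta$ is a negative power of $k_0$, as it is for random components, this factor is $\exp(\Theta(k_0\log k_0))$. An exponential dependence is unavoidable in the worst case \citep{MoitraValiant10,WuYang20}, but the hard examples place all components on a line.

Typical configurations have been approached in two ways. Algebraic geometry shows that generic Gaussian mixtures are determined, or determined up to finitely many choices, by few \emph{exact} moments \citep{ARS18,Blomenhofer23}. It does not say how accurate those moments must be. Smoothed analysis gives polynomial sample complexity when the dimension grows as a power of $k_0$ \citep{Bhaskara14,Anderson14,Ge15}. In fixed dimension, \citet{Anderson14} showed that polynomial identifiability fails even for random centers. For location mixtures with known covariance, upper bounds in fixed dimension can draw on low-rank moment matrices, as in Prony's method \citep{Kunis16}. That structure is lost when the variances differ. It is also lost when the features are algebraically dependent, as in polynomial regression, because the moment tensors of the parameters are then not observed \citep{Chaganty13}.

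This paper determines the typical sample complexity in the presence of both difficulties.

\subsection{Setting}
We work with the Gaussian mixture of experts with covariate-free gating functions (GMCF) of \citet{HYJ}. For a mixing measure $G=\sum_j\pi_j\delta_{\theta_j}$, with $\theta_j=(\theta_{1j},\theta_{2j})\in\Omega\subset\R^q$, the conditional density of $Y$ given $X\in\R^d$ is
\[
g_G(Y|X)=\sum_j\pi_j f\big(Y\,|\,h_1(X,\theta_{1j}),h_2(X,\theta_{2j})\big),
\]
where $f(\cdot|\mu,\sigma)$ is the $N(\mu,\sigma^2)$ density. The true measure $G_0$ has $k_0$ atoms and is drawn at random. Given $G_0$, we observe $n$ independent pairs $(X,Y)$ and fit $k=k_0+m-1$ experts. Thus $m=1$ is the exact-specified case and $m\ge2$ is the over-specified case. The expert functions, the dimensions and $m$ are fixed, while $k_0$ and $n$ are arbitrary.

\subsection{Transcendence degree of the experts}
The conditional cumulant generating function of one expert is
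\begin{equation}\label{eq:z}
z_\theta(t,x)=t\,h_1(x,\theta_1)+\tfrac12t^2h_2^2(x,\theta_2).
\end{equation}
Write $\partial_uz_\theta$ for its derivative in the $u$th coordinate of $\theta$. For polynomial experts this is a polynomial in $(t,x)$. For a family of polynomials, let $\trdeg$ denote the largest number of its members that are algebraically independent over $\R$.

\begin{definition}\label{def:D}
The \emph{transcendence degree} of the experts is
\[
D=\max_{\theta\in\Omega}\ \trdeg\{\partial_1z_\theta,\dots,\partial_qz_\theta\}.
\]
We also put $\Db=\min\big\{q,\ \trdeg\{\partial_uz_\theta:1\le u\le q,\ \theta\in\Omega\}\big\}$.
\end{definition}

By the Jacobian criterion, $D$ is the generic rank of the matrix $\partial^2z/\partial\theta\,\partial(t,x)$. The independence conditions of \citet{HYJ} concern relations of degree at most two among the same derivatives, whereas $D$ accounts for relations of every degree. We have $D\le\Db$, and Proposition~\ref{prop:D} gives equality in the standard cases.

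\subsection{Main contribution}
Our results concern identifiable polynomial experts on compact domains (Section~\ref{sec:setup}).
\begin{itemize}
\item \textbf{Recovery of all experts.} Suppose that the true weights and parameters are independent across experts, with densities bounded by a power of $k_0$. With high probability, the constant that converts density error into parameter error is at most
\[
\exp\big(Ck_0^{1/D}\log k_0\big).
\]
The bound holds simultaneously for all fits with $k_0+m-1$ experts, with no condition on their separation or weights. A sample size of the same form suffices for the MLE to locate every expert (Theorems~\ref{thm:inverse} and~\ref{thm:mle}).
\item \textbf{A matching lower bound.} Suppose that $D=\Db$. Then the order $k_0^{1/D}\log k_0$ cannot be improved over this class of laws. For a fixed regular law, $n$ observations identify all of $c(\log n/\log\log n)^D$ experts, and no estimator identifies half of $C(\log n)^D$ experts (Theorem~\ref{thm:lower} and Corollary~\ref{cor:complexity}).
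\end{itemize}
For example, $k_0$ random regression lines with their own unknown variances require $\exp(k_0^{1/2+o(1)})$ observations. The same holds for random polynomials of any fixed positive degree in one covariate.

The main difficulty is to exclude a second, distant mixture with almost the same density. A union bound over such mixtures gains nothing, since they have as many parameters as $G_0$. We show that a second mixture would force a linear relation that involves many true experts and only a few fitted ones. Such a relation has too few free parameters to occur by chance.

\paragraph{Organization.} Section~\ref{sec:background} states the assumptions and the density estimation bound. Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and lower bounds. Section~\ref{sec:proofs} proves the two central theorems, and Section~\ref{sec:discussion} lists open questions. The appendices contain the remaining proofs.

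\paragraph{Notation.} We write $V$ for total variation distance, $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$ for squared Hellinger distance, and $|\cdot|$ for the Euclidean norm. The $R$th largest singular value of a linear map is $\sigma_R$; it is zero when $R$ exceeds the rank. Positive constants $c,C$ may change from line to line. They may depend on the model and on the numbers $A$ and $m$ below, but never on $k_0$, $n$ or $G_0$.

\section{Background}\label{sec:background}

\subsection{Problem setup}\label{sec:setup}
The covariate has a density $\overline f$ on a compact set $\mathcal X\subset\R^d$, and $\overline f$ is bounded away from zero on a ball $\Ball\subset\mathcal X$. The parameter space $\Omega=\Omega_1\times\Omega_2\subset\R^{q_1}\times\R^{q_2}$ is compact and convex with nonempty interior, and $q=q_1+q_2\ge1$. We allow $q_1=0$ or $q_2=0$. Throughout the paper we assume the following.
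\begin{itemize}
\item[(A.1)] The functions $h_1$ and $h_2^2$ are polynomials in $(x,\theta)$, and $h_2^2>0$ on $\mathcal X\times\Omega_2$.
\item[(A.2)] For some $c>0$ and all $\theta,\theta'\in\Omega$,
\[
\|h_1(\cdot,\theta_1)-h_1(\cdot,\theta_1')\|_{L^2(\Ball)}+\|h_2^2(\cdot,\theta_2)-h_2^2(\cdot,\theta_2')\|_{L^2(\Ball)}\ge c\,|\theta-\theta'|.
\]
\end{itemize}
Here $\Ball$ carries normalized Lebesgue measure. If $h_1$ and $h_2^2$ are linear in their parameters, (A.2) says that each has linearly independent features.

\begin{definition}\label{def:smooth}
Let $A\ge1$ and $k_0\ge2$. A random measure $G_0=\sum_{i=1}^{k_0}\pi_i^0\delta_{\theta_i^0}$ is \emph{$A$-smooth} if $\pi_i^0=w_i/(w_1+\dots+w_{k_0})$, where the pairs $(w_i,\theta_i^0)\in(0,1]\times\Omega$ are independent and have Lebesgue densities bounded by $k_0^A$.
\end{definition}

This covers independent draws from any fixed bounded density. It also covers an arbitrary configuration after its weights and parameters are perturbed at a polynomially small scale.

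\begin{proposition}\label{prop:D}
We have $1\le D\le\Db\le\min\{q,d+1\}$, and $D\ge2$ whenever $\max\{q_1,q_2\}\ge2$. Moreover, $D=\Db$ if $h_1$ and $h_2^2$ are affine in their parameters, or if $D=\min\{q,d+1\}$, or if $d=1$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:remaining}.

\begin{example}\label{ex:D}
(a) For $h_1=\theta_1$ and $h_2^2=\theta_2$, the derivatives are $t$ and $t^2/2$, so $D=1$.

(b) For $h_1=\theta_1^\top x$ with known variance, $D=d$. Adding an intercept, an unknown variance $h_2^2=\theta_2$, or both gives $D=d+1$.

(c) Every model in Section~4 of \citet{HYJ} has $D=\Db=2$. To meet (A.1) and (A.2), the variance must be kept away from zero. For the expert $(\theta_1^{(1)}+\theta_1^{(2)}x)^2$, the set $\Omega_1\subset\R_+^2$ must also avoid the origin.
\end{example}

\subsection{Transportation distance and density estimation}
Let $\Oc_k(\Omega)$ be the set of probability measures on $\Omega$ with at most $k$ atoms. Put $p_G=g_G\overline f$, and let $\Gh$ maximize the likelihood over $\Oc_k(\Omega)$. For a vector $\kappa$ of $q$ positive integers, the generalized transportation distance used by \citet{HYJ} is defined by
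\[
\Wt^{\|\kappa\|_\infty}(G,G_0)=\inf\ \mathbb E\sum_{u=1}^q|\theta^{(u)}-\theta'^{(u)}|^{\kappa_u},
\]
where the infimum runs over couplings of $\theta\sim G$ and $\theta'\sim G_0$. We write $W_1$ for the usual Wasserstein distance.

\begin{proposition}\label{prop:density}
For all $k\ge1$, $n\ge2$ and $G_0\in\Oc_k(\Omega)$, with probability at least $1-1/n$,
\[
h^2(p_{\Gh},p_{G_0})\le Ck\log n/n .
\]
\end{proposition}

\noindent This is a standard bracketing bound \citep{WongShen95}. Appendix~\ref{app:density} tracks its dependence on $k$.

\section{Recovery of many experts}\label{sec:upper}

Our main result bounds parameter error by density error, with a constant that is explicit in $k_0$.

\begin{theorem}\label{thm:inverse}
Assume (A.1) and (A.2), and fix $A\ge1$ and $m\ge1$. There is a constant $C$ such that the following holds with
\[
\Lambda=\exp\big(Ck_0^{1/D}\log k_0\big).
\]
Let $k_0\ge2$ and let $G_0$ be $A$-smooth. With probability at least $1-k_0^{-A}$, we have $\min_i\pi_i^0\ge1/\Lambda$ and, simultaneously for all $G\in\Oc_{k_0+m-1}(\Omega)$:
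\begin{itemize}
\item[(a)] (Exact-specified setting) If $m=1$, then $W_1(G,G_0)\le\Lambda\,h(p_G,p_{G_0})$.
\item[(b)] (General $m$) Let $\kappa$ equal $2m$ on the coordinates of $\theta_1$ and $m$ on those of $\theta_2$. Then
\[
\Wt^{2m}(G,G_0)\le\Lambda\,h(p_G,p_{G_0}).
\]
\end{itemize}
\end{theorem}

\noindent The proof occupies Sections~\ref{sec:tools}--\ref{sec:inverse}. Its statistical consequence is as follows.

\begin{theorem}\label{thm:mle}
In the setting of Theorem~\ref{thm:inverse}, let $k=k_0+m-1$ and $n\ge2$. After enlarging the constant in $\Lambda$, the following hold with probability at least $1-k_0^{-A}-n^{-1}$ over $G_0$ and the data.
\begin{itemize}
\item[(a)] (Convergence rate) $\Wt(\Gh,G_0)\le(\Lambda\log n/n)^{1/(4m)}$. If $m=1$, then also $W_1(\Gh,G_0)\le(\Lambda\log n/n)^{1/2}$.
\item[(b)] (Sample complexity) If $n\ge\Lambda$, then every true parameter $\theta_i^0$ lies within $n^{-1/(5m)}$ of an atom of $\Gh$, and $W_1(\Gh,G_0)\le n^{-1/(5m)}$.
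\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:remaining}. We add three remarks.

First, the exponent $2m$ is the known exact order for over-specified location-scale Gaussian mixtures \citep{Zhang26,NLRH26}. What is new is the size of $\Lambda$. It is subexponential in $k_0$ as soon as the mean or the variance has two parameters.

Second, sharper exponents for particular experts come with the same $\Lambda$. We obtain $\kappa=(2m,2,m)$ for simple linear regression with unknown variances, and $\kappa=(2,\dots,2)$ for $h_1=\theta_1^\top x$, $h_2^2=\theta_2$; see the end of Section~\ref{sec:inverse}. These are the exponents found by \citet{HYJ}. For $d=1$ both models have $D=2$. Thus the cost of surplus experts and the cost of true experts are governed by different invariants.

Third, part of the conclusion survives when the surplus grows with $k_0$. By Propositions~\ref{prop:density} and~\ref{prop:locate}, for any $k_0\le k\le2k_0$ the MLE misses only $O(k-k_0+1)$ true experts once $n\ge\exp(Ck_0^{1/D}\log k_0)$. The constants here do not depend on $k$.

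\section{Limits of recovery}\label{sec:lower}

The next result shows that with fewer observations the data say almost nothing about any particular expert. Call $G_0$ \emph{regular with law $(g,\Pi)$} if it has the form in Definition~\ref{def:smooth} and satisfies three conditions. All the variables $w_i$ and $\theta_i^0$ are independent; each $\theta_i^0$ has law $\Pi$; and each $w_i$ has a bounded density $g$ on $(0,1]$ that is bounded away from zero on some interval. No density is required of $\Pi$.

\begin{theorem}\label{thm:lower}
Assume (A.1). Let $G_0$ be regular with law $(g,\Pi)$, where the support of $\Pi$ has diameter at most $\epsilon$. Let $\mathcal D_n$ denote the sample, and put
\[
\varepsilon_n=\frac{C}{\sqrt{k_0}}\left(1+\frac{\log(nk_0)}{\log(2+1/\epsilon)}\right)^{\Db/2},
\]
where $C$ depends on the model and on $g$, but not on $\Pi$. Then:
\begin{itemize}
\item[(a)] (Near independence) The joint law of $(\theta_1^0,\mathcal D_n)$ is within total variation distance $\varepsilon_n$ of the product of its marginals.
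\item[(b)] (Failure of every estimator) For any estimator with at most $k$ atoms and any $\delta>0$, the expected fraction of true parameters within $\delta$ of one of its atoms is at most
\[
k\sup_{\theta}\Pi\{\theta':|\theta'-\theta|\le\delta\}+\varepsilon_n .
\]
\end{itemize}
\end{theorem}

\noindent The proof is in Section~\ref{sec:lowerproof}. The first term in (b) is the union bound for $k$ guesses made without data.

To compare the two bounds, define the \emph{sample complexity} $n^*$ of a law of $G_0$. It is the least $n$ for which some estimator with at most $2k_0$ atoms comes within $k_0^{-3}$ of half of the true parameters, in expectation. The estimator may know the law.

\begin{corollary}\label{cor:complexity}
Assume (A.1), (A.2) and $D=\Db$. Fix $g$, and let $G_0$ be regular with law $(g,\Pi)$. For all large $k_0$ the following hold.
\begin{itemize}
\item[(a)] If $\Pi$ is fixed and has a bounded density, then
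\[
c\,k_0^{1/D}\le\log n^*\le Ck_0^{1/D}\log k_0,
\]
with constants that may depend on $(g,\Pi)$.
\item[(b)] If $\Pi$ is uniform on a cube of side $1/k_0$ in $\Omega$, then
\[
c\,k_0^{1/D}\log k_0\le\log n^*\le Ck_0^{1/D}\log k_0 .
\]
\end{itemize}
In particular, for each $A\ge q$ the largest sample complexity of an $A$-smooth law is $\exp(\Theta(k_0^{1/D}\log k_0))$.
\end{corollary}

Ordinary Gaussian mixtures can be treated as mixtures of experts by taking a random projection of each observation.

\begin{corollary}\label{cor:gmm}
Let $p_G=\sum_j\pi_jN(\mu_j,\Sigma_j)$ on $\R^d$, and let the data be drawn from $p_{G_0}$. Suppose that $\theta_1=\mu$ and $\theta_2=\Sigma$ range over compact convex sets with nonempty interior, the second consisting of positive definite matrices. Then Theorems~\ref{thm:inverse}--\ref{thm:lower} and Corollary~\ref{cor:complexity} hold with $D=\Db=d$.
\end{corollary}

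\noindent Both corollaries are proved in Appendix~\ref{app:remaining}.

\section{Proofs of key results}\label{sec:proofs}

The proof of Theorem~\ref{thm:inverse} has three parts. We first show that local expansions at the true experts are linearly independent, with an explicit constant. We then show that every accurate fit locates all but boundedly many experts. Finally we remove the exceptions and derive the inequality.

\subsection{Generating functions and auxiliary bounds}\label{sec:tools}
For an integer $r$, let $\Hc$ be the Hilbert space of sums $F=\sum_{s=0}^rF_s(x)t^s$, with
\[
\|F\|^2=\sum_s\|F_s\|_{L^2(\Ball)}^2 .
\]
Power series in $t$, and products, are regarded as elements of $\Hc$ by discarding the powers above $t^r$. Put $v_\theta=\exp(z_\theta)\in\Hc$. We abbreviate $z_i=z_{\theta_i^0}$ and $v_i=v_{\theta_i^0}$, and for a fitted atom $\theta_j'$ we write $z_j'$ and $v_j'$.

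Let $\nu$ bound the degrees of $h_1$ and $h_2^2$ in $x$. Let $\Qc_\ell$ be the space of polynomials of degree at most $2\ell$ in $t$ and at most $\nu\ell$ in $x$, with the norm above. Then $z_\theta\in\Qc_1$ and $\Qc_\ell\Qc_{\ell'}\subset\Qc_{\ell+\ell'}$. The order $\ell$ is always bounded independently of $k_0$, and constants may depend on it.

The norm of $\Hc$ is the $L^2$ norm on $\{|t|=1\}\times\Ball$, and truncation is an orthogonal projection. Hence, for $\theta$ in a bounded set, multiplication by $v_\theta^{\pm1}$ or by a $\theta$-derivative of $v_\theta$ of fixed order is bounded uniformly in $r$. Multiplication by $Q\in\Qc_\ell$ has norm at most $C\|Q\|$.

Before truncation, $\int v_\theta\,dG=\int e^{ty}g_G(y|x)\,dy$. Write $g_G-g_{G_0}=(\sqrt{g_G}-\sqrt{g_{G_0}})(\sqrt{g_G}+\sqrt{g_{G_0}})$ and apply the Cauchy--Schwarz inequality for $|t|=1$. Since $\overline f\ge c$ on $\Ball$, this gives
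\begin{equation}\label{eq:hellinger}
\Big\|\int v_\theta\,d(G-G_0)\Big\|\le C\,h(p_G,p_{G_0}).
\end{equation}

The operator $T=t\,\partial_t$ has norm $r$ on $\Hc$. For every integer $s$,
\begin{equation}\label{eq:operator}
(T-Tz_{\theta'}-s)(Qv_\theta)=\big[(T-s)Q+T(z_\theta-z_{\theta'})\,Q\big]v_\theta ,
\end{equation}
where $Tz_{\theta'}$ acts by multiplication. Operators of this kind were used to remove Gaussian components by \citet{LiuMoitra21} and \citet{Bakshi22}. For each $\ell$ there is $\beta(\ell)\ge1$ such that
\begin{equation}\label{eq:loj}
\|(T-s)Q+T(z_\theta-z_{\theta'})Q\|\ge c\,|\theta-\theta'|^{\beta(\ell)}\|Q\|
\qquad(Q\in\Qc_\ell,\ 0\le s\le2\ell,\ \theta,\theta'\in\Omega).
\end{equation}
To see this, let $\zeta=ta(x)+t^2b(x)\in\Qc_1$ be nonzero. The map $Q\mapsto(T-s)Q+(T\zeta)Q$ raises the degree in $t$, so it is injective. Its least singular value is a continuous semialgebraic function of $\zeta$ that can vanish only at $\zeta=0$. By \L{}ojasiewicz's inequality \citep[Corollary~2.6.7]{BCR98}, it is at least $c\|\zeta\|^{\beta}$ on a bounded set, for some $\beta$. Now apply (A.2).

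We need two further lemmas, which are proved in Appendix~\ref{app:aux}. The first is a quantitative form of counting equations and unknowns.

\begin{lemma}\label{lem:cover}
Let $L\ge10$, $N=N_1+N_2\le L$ and $0<\delta\le\eta\le1/L$. Let $F$ be a $C^2$ map from a box in $\R^{N_1}\times\R^{N_2}$, with sides at most $L$, to a Hilbert space. Suppose that $\|F''\|\le L$. Then the projection on $\R^{N_1}$ of
\[
Z=\{y:\ \|F(y)\|\le\delta,\ \sigma_R(F'(y))\ge\eta\}
\]
has Lebesgue measure at most $\eta^{-8N}\delta^{R-N_2}$.
\end{lemma}

The second concerns a single true expert. Define $H_s$ by $e^{at+bt^2}=\sum_sH_s(a,b)t^s$.

\begin{lemma}\label{lem:single}
Let $\pi_j\ge0$, and let $a_j,b_j$ be real with $\varrho_j=|a_j|+|b_j|^{1/2}\le1$, for $1\le j\le m$. Then
\[
\sum_{j=1}^m\pi_j\varrho_j^{2m}\le C_m\max_{1\le s\le2m}\Big|\sum_{j=1}^m\pi_jH_s(a_j,b_j)\Big| .
\]
\end{lemma}

\subsection{Independence of the local expansions}\label{sec:jets}
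This is the only part of the upper bound in which $D$ appears.

\begin{lemma}\label{lem:jets}
Fix $\ell$, and let $G_0$ be $A$-smooth. There is an integer $r$ with $2\ell\le r\le Ck_0^{1/D}$ such that, for every sufficiently large constant $C_0$ and $\tau=\exp(-C_0k_0^{1/D}\log k_0)$, the event
\[
\Ec:\qquad\min_iw_i\ge\tau\quad\text{and}\quad\Big\|\sum_{i=1}^{k_0}Q_iv_i\Big\|\ge\tau\sum_{i=1}^{k_0}\|Q_i\|\quad\text{for all }Q_i\in\Qc_\ell
\]
has probability at least $1-\frac12k_0^{-A}$.
\end{lemma}

\begin{proof}
Fix a subspace $S\subset\Hc$ with $\dim S\le k_0\dim\Qc_\ell$. In Steps 1 and 2 all spaces are complexified.

\paragraph{Step 1 - Oscillating functions:}
Choose $\theta^*\in\Omega$ and number the coordinates so that $\xi_u=\partial_uz_{\theta^*}$, $1\le u\le D$, are algebraically independent. Each $\xi_u$ is homogeneous in $t$, of degree $d_u\in\{1,2\}$. By the Jacobian criterion, $\xi=(\xi_1,\dots,\xi_D)$ is a submersion near some point of $(0,1)\times\Ball$. Take a small open neighborhood $O\subset(0,1)\times\Ball$ of such a point. Then $\xi$ maps Lebesgue measure on $O$ to a bounded density supported in a cube of side $2\pi$. Parseval's identity gives
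\begin{equation}\label{eq:bessel}
\sum_{\omega\in\mathbb Z^D}\big|\langle\phi,e^{\ii\omega\cdot\xi}\rangle_{L^2(O)}\big|^2\le C\|\phi\|_{L^2(O)}^2\qquad(\phi\in L^2(O)).
\end{equation}

Let $N$ be a large integer. Define $\mathcal R:\Hc\to L^2(O)$ by $\mathcal RF(t,x)=(v_{\theta^*}^{-1}F)(N^3t,x)$, where the product is truncated before it is evaluated. Then $\|\mathcal R\|\le N^{Cr}$. For $\omega\in\{1,\dots,N\}^D$, let $\theta^\omega\in\mathbb C^q$ be obtained from $\theta^*$ by adding $\ii\omega_uN^{-3d_u}$ to the $u$th coordinate, for each $u\le D$. Taylor's formula, applied separately to $h_1$ and $h_2^2$, gives
\[
(z_{\theta^\omega}-z_{\theta^*})(N^3t,x)=\ii\,\omega\cdot\xi(t,x)+O(1/N)\qquad(t\in\mathbb C,\ |t|\le2,\ x\in\Ball).
\]
The exponential of this expression is at most $e^{CN}$ in modulus. Take $r=C'N$ with $C'$ a large integer. By Cauchy's estimate, truncation at $t^r$ then costs $O(2^{-r}e^{CN})=O(1/N)$ on $|t|\le1$. For $Q\in\Qc_\ell$ and $\widetilde Q(t,x)=Q(N^3t,x)$ we obtain
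\begin{equation}\label{eq:wave}
\big\|\mathcal R(Qv_{\theta^\omega})-\widetilde Qe^{\ii\omega\cdot\xi}\big\|_{L^2(O)}\le CN^{-1}\|\widetilde Q\|_{L^2(O)} .
\end{equation}

\paragraph{Step 2 - One good complex parameter:}
Let $P$ be the orthogonal projection of $L^2(O)$ onto $\mathcal RS$. Let $(Q_\alpha)$ be a basis of $\Qc_\ell$ that is orthonormal in $L^2(O)$. Applying \eqref{eq:bessel} to $\phi\overline{Q_\alpha}$, with $\phi$ running over an orthonormal basis of $\mathcal RS$, gives
\[
\sum_\omega\sum_\alpha\|P(Q_\alpha e^{\ii\omega\cdot\xi})\|^2_{L^2(O)}\le Ck_0 .
\]
Take $N=\lceil C''k_0^{1/D}\rceil$ with $C''$ large. There are $N^D$ values of $\omega$, so for one of them the inner sum is at most $1/4$. For this $\omega$ and every $Q$, the function $\widetilde Qe^{\ii\omega\cdot\xi}$ is at distance at least $\frac12\|\widetilde Q\|_{L^2(O)}$ from $\mathcal RS$. Also $\|\widetilde Q\|_{L^2(O)}\ge c\|\widetilde Q\|\ge c\|Q\|$. Together with \eqref{eq:wave} and the bound on $\|\mathcal R\|$, this yields
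\begin{equation}\label{eq:complexpoint}
\dist(Qv_{\theta^\omega},S)\ge k_0^{-Cr}\|Q\|\qquad(Q\in\Qc_\ell).
\end{equation}

\paragraph{Step 3 - Most real parameters:}
Now let $(Q_\alpha)$ be a real orthonormal basis of $\Qc_\ell\subset\Hc$. The exterior product $\Phi(\theta)=\bigwedge_\alpha P_{S^\perp}(Q_\alpha v_\theta)$ is a real vector-valued polynomial in $\theta$ of degree at most $Cr$. Its norm is the product of the singular values of $Q\mapsto P_{S^\perp}(Qv_\theta)$. By \eqref{eq:complexpoint}, pairing $\Phi$ with a suitable real unit vector gives a real polynomial $\Psi$ with $|\Psi(\theta^\omega)|\ge k_0^{-Cr}$.

A polynomial of degree $Cr$ grows by at most a factor $e^{Cr}$ from a fixed real cube to a fixed complex ball. Hence $\sup_\Omega|\Psi|\ge k_0^{-Cr}$. The Remez inequality of \citet{Brudnyi73} states that, for a convex body $\Omega\subset\R^q$ and a subset $E$ of positive measure,
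\[
\sup_\Omega|\Psi|\le\big(4q\operatorname{vol}(\Omega)/\operatorname{vol}(E)\big)^{\deg\Psi}\sup_E|\Psi| .
\]
So $|\Psi|\ge k_0^{-Cr}$, with a larger $C$, outside a subset of $\Omega$ of measure at most $\frac14k_0^{-2A-1}$. The singular values above are bounded in size and in number. Outside this subset we therefore have $\dist(Qv_\theta,S)\ge k_0^{-Cr}\|Q\|$ for all $Q\in\Qc_\ell$.

Apply this to $\theta_i^0$, conditionally on the other atoms, with $S=\sum_{i'\ne i}\Qc_\ell v_{i'}$. The density of $\theta_i^0$ is at most $k_0^A$. A union bound over $i$ shows that $\|\sum_iQ_iv_i\|\ge k_0^{-Cr}\max_i\|Q_i\|$ for all choices of the $Q_i$, except with probability $\frac14k_0^{-A}$. Finally, $\mathbb P(\min_iw_i<\tau)\le Ck_0^{A+1}\tau\le\frac14k_0^{-A}$ when $C_0$ is large.
\end{proof}

From now on, $a\lessapprox b$ means $a\le k_0^Cb$. Only finitely many such constants $C$ occur below, and none depends on $C_0$. We take $C_0$ so large that every such factor $k_0^C$, and in particular every constant factor, is at most $1/\tau$. On $\Ec$ we have $2\tau\le\|v_i-v_{i'}\|\le C|\theta_i^0-\theta_{i'}^0|$ for $i\ne i'$. Thus distinct true atoms are more than $2\tau^2$ apart.

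\subsection{Locating all but a few experts}\label{sec:locate}

\begin{proposition}\label{prop:locate}
There are integers $\ell_0\ge3$ and $M$, depending only on the model, with the following property. Let $\ell\ge\ell_0$, let $r$ and $\tau$ be as above, and fix $0<\rho\le\tau^2$. With probability at least $1-k_0^{-A}$, the event $\Ec$ holds, and so does the following. For every $m\ge1$ and every $G\in\Oc_{k_0+m-1}(\Omega)$ with $h(p_G,p_{G_0})\le\rho^{\ell_0}$, at most $Mm$ true atoms have no atom of $G$ within distance $\rho$.
\end{proposition}

The first half of the proof makes a classical principle quantitative: if a general point of a secant variety has two decompositions, then their tangent spaces agree \citep{Chiantini06,Casarotti23}.

\begin{proof}
Put $p=q+1$, $N_*=q+\dim\Qc_2$, $\gamma=1/(100N_*)$, $M=p/\gamma$ and $\beta=\beta(1)$. Define the scales
\[
\lambda_0=\rho^{\beta+3},\qquad\lambda_{s+1}=\lambda_s^{1000N_*}\quad(0\le s\le4),\qquad\eta=\rho^5\lambda_5,\qquad\delta=\rho^{\ell_0-1}.
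\]
Choose $\ell_0\ge3$ so large that $\delta\le\eta$ and $\eta^{-24p}\delta^\gamma\le\rho$. All the scales are fixed powers of $\rho$, so $\ell_0$ depends only on the model.

\paragraph{Step 1 - Two families of unlikely events:}
Let $I\subset\{1,\dots,k_0\}$ have $u\ge1$ elements, and put $u'=u+\lfloor\gamma u/p\rfloor$. Let $P$ be the projection onto the orthogonal complement of $S=\sum_{i\notin I}\Qc_{\ell_0-1}v_i$. Define
\[
F_I\big((w_i,\theta_i)_{i\in I};(w_j',\theta_j')_{j\le u'}\big)=P\Big(\sum_{i\in I}w_iv_{\theta_i}-\sum_{j\le u'}w_j'v_{\theta_j'}\Big).
\]
Let $\mathcal B_I$ be the event that, at the true values of the first group of variables and for some $(w_j',\theta_j')\in[0,k_0]\times\Omega$,
\[
\|F_I\|\le\delta\qquad\text{and}\qquad\sigma_{pu'+\lceil\gamma u\rceil}(F_I')\ge\eta .
\]
Condition on the atoms outside $I$. Apply Lemma~\ref{lem:cover} with $L=\rho^{-3}$, $N_1=pu$ and $N_2=pu'\le2pu$, letting each $\theta$ range over a fixed cube that contains $\Omega$. We get
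\[
\mathbb P(\mathcal B_I)\le k_0^{Au}\eta^{-24pu}\delta^{\gamma u}\le(k_0^A\rho)^u .
\]

Next let $J\subset I$ with $|J|\ge u/10$, and let $0\le s\le4$. Let $\mathcal P_s$ consist of the elements of $\Qc_2$ of degree at most $s$ in $t$. Let $P_J$ be the projection onto the orthogonal complement of $\sum_{i\notin J}\Qc_{\ell_0}v_i$. For $Q_i\in\mathcal P_s$ and $Q_b'\in\Qc_1$, define
\[
F_{I,J,s}\big((\theta_i)_{i\in J};(Q_i)_{i\in J},(\theta_b',Q_b')_{b\le\lfloor2\gamma u\rfloor}\big)=P_J\Big(\sum_{i\in J}Q_iv_{\theta_i}+\sum_bQ_b'v_{\theta_b'}\Big).
\]
Let $\mathcal B_{I,J,s}$ be the event that, at the true values $(\theta_i^0)_{i\in J}$, for some $\theta_b'\in\Omega$ and some polynomials of norm at most $\rho^{-2}$,
\[
\|F_{I,J,s}\|\le\lambda_{s+1}/\rho\qquad\text{and}\qquad\sigma_{|J|(1+\dim\mathcal P_s)}(F_{I,J,s}')\ge\lambda_s^2 .
\]
Condition on the atoms outside $J$ and apply Lemma~\ref{lem:cover} again, with $L=\rho^{-3}$. Now $N\le2N_*u$ and $R-N_2\ge|J|-2\gamma uN_*\ge u/20$. Hence
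\[
\mathbb P(\mathcal B_{I,J,s})\le k_0^{Au}\lambda_s^{-32N_*u}(\lambda_{s+1}/\rho)^{u/20}\le(k_0^A\rho)^u .
\]

The union of all these events has probability at most $\sum_{u\ge1}6(2k_0^{A+1}\rho)^u\le\frac12k_0^{-A}$. For the rest of the proof we assume that $\Ec$ holds and that none of them occurs.

\paragraph{Step 2 - The fitted experts are nearly spanned by the true ones:}
Let $G$ be as in the statement. Let $I$ index the true atoms that have no fitted atom within $\rho$, and suppose for a contradiction that $u=|I|>Mm$. Call a fitted atom \emph{free} if it is farther than $\rho$ from every true atom. The true atoms are more than $2\rho$ apart, so there are at most $u+m-1\le u'$ free atoms.

Multiply the fitted weights by $\sum_iw_i\le k_0$, and call the results $w_j'$. A fitted atom that is not free lies within $\rho$ of some $\theta_i^0$ with $i\notin I$. Expanding $v_j'=e^{z_j'-z_i}v_i$ shows that $\dist(v_j',S)\le C\rho^{\ell_0}$. By \eqref{eq:hellinger},
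\begin{equation}\label{eq:twin}
\Big\|P\Big(\sum_{i\in I}w_iv_i-\sum_{j\text{ free}}w_j'v_j'\Big)\Big\|\le\delta .
\end{equation}
Add atoms of weight zero to obtain a point in the domain of $F_I$. Since $\mathcal B_I$ does not occur, at this point
\begin{equation}\label{eq:lowrank}
\sigma_{pu+R'}(F_I')<\eta,\qquad\text{where}\quad R'=p(u'-u)+\lceil\gamma u\rceil\in[1,2\gamma u+1].
\end{equation}

The derivative of $F_I$ in the true variables sends $y=(\dot w_i,\dot\theta_i)_{i\in I}$ to
\[
P\sum_{i\in I}(\dot w_i+w_i\,\dot\theta_i\cdot\nabla_\theta z_i)v_i .
\]
By $\Ec$ and (A.2), this has norm at least $c\tau^2|y|\ge\rho^3|y|$.

Let $P_1$ be the projection onto the orthogonal complement of $S+\sum_{i\in I}\Qc_1v_i$. Let $\mathsf M$ be the linear map whose columns are $P_1v_j'$, for $j$ free. We claim that $\sigma_{R'}(\mathsf M)<\mu:=\rho\lambda_5$.

Otherwise there is an $R'$-dimensional space of perturbations $y'$ of the free weights on which $\|\mathsf My'\|\ge\mu|y'|$. For $y'$ in this space and any $y$, put $E=\|F_I'(y,y')\|$. Applying $P_1$ gives $|y'|\le E/\mu$. The triangle inequality then gives $\rho^3|y|\lessapprox E+|y'|\lessapprox E/\mu$. So $E\ge\rho^4\mu|(y,y')|=\eta|(y,y')|$ on a space of dimension $pu+R'$. This contradicts \eqref{eq:lowrank} and proves the claim.

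Thus $\mathsf M$ is within $\mu$, in operator norm, of a map $\mathsf M_0$ of rank at most $2\gamma u$. Among the sets of columns of $\mathsf M_0$ that form a basis of its range, choose a set $B$ of maximal volume. By Cramer's rule, every column of $\mathsf M_0$ is a combination of these with coefficients $|c_{jb}|\le1$. For each free $j$ we obtain
\begin{equation}\label{eq:span}
v_j'=\sum_{b\in B}c_{jb}v_b'+\sum_{i=1}^{k_0}Q_{ji}v_i+e_j,\qquad\|e_j\|\lessapprox\rho\lambda_5 .
\end{equation}
Here $Q_{ji}\in\Qc_1$ for $i\in I$, and $Q_{ji}\in\Qc_{\ell_0-1}$ for $i\notin I$. By $\Ec$, $\sum_i\|Q_{ji}\|\lessapprox1/\rho$.

\paragraph{Step 3 - A relation with many true and few fitted experts:}
Apply $T-Tz_j'$ to \eqref{eq:span}. By \eqref{eq:operator} the left side vanishes. What remains is a relation of the form
\begin{equation}\label{eq:relation}
\Big\|\sum_{i=1}^{k_0}Q_iv_i+\sum_{b\in B}Q_b'v_b'\Big\|\lessapprox\rho\lambda_5 ,
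\end{equation}
with $Q_i\in\Qc_2$ for $i\in I$, $Q_i\in\Qc_{\ell_0}$ for $i\notin I$, and $Q_b'\in\Qc_1$. The coefficients indexed by $I$ and $B$ have norm $\lessapprox1/\rho$. Because $j$ is free, \eqref{eq:loj} shows that the coefficient of $v_i$, for $i\in I$, has norm at least $c\rho^\beta\|Q_{ji}\|$.

Substituting \eqref{eq:span} into \eqref{eq:twin} gives one more relation of the same form. In it the coefficient of $v_i$, for $i\in I$, is $w_i-\sum_jw_j'Q_{ji}$. We have $w_i\ge\rho$ and $\sum_jw_j'\le k_0$. So either this coefficient has norm at least $\rho/2$, or $\|Q_{ji}\|\ge\rho/(2k_0)$ for some $j$. In both cases $v_i$ has a coefficient of norm at least $\rho^{\beta+2}$ in one of our relations.

Add all these relations with independent random signs. Since $\max\{\|a+b\|,\|a-b\|\}\ge\|b\|$, each $i\in I$ keeps a coefficient of norm at least $\rho^{\beta+2}$ with probability at least $1/2$. Hence there is a single relation \eqref{eq:relation} in which $\|Q_i\|\ge\rho^{\beta+2}$ for at least $u/2$ indices $i\in I$. Its coefficients indexed by $I$ and $B$ have norm at most $\rho^{-2}$.

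\paragraph{Step 4 - The relation is one of the excluded ones:}
For each of these indices write $Q_i=\sum_{s=0}^4Q_{i,s}(x)t^s$. Some $\|Q_{i,s}\|$ is at least $\lambda_0$, so there is a largest $s$ with $\|Q_{i,s}\|\ge\lambda_s$. A set $J$ of at least $u/10$ indices share the same value of $s$. For $i\in J$, delete from $Q_i$ the terms of degree above $s$; each has norm less than $\lambda_{s+1}$. Pad $B$ with zero coefficients and apply $P_J$ to \eqref{eq:relation}. This gives a point at which $\|F_{I,J,s}\|\le\lambda_{s+1}/\rho$.

At this point, differentiate $F_{I,J,s}$ in the polynomials $Q_i\in\mathcal P_s$ and in the first coordinate of each $\theta_i$, $i\in J$. These are $|J|(1+\dim\mathcal P_s)$ variables. The derivative in the direction $(\dot Q_i,\dot\theta_i)_{i\in J}$ is
\[
P_J\sum_{i\in J}U_iv_i,\qquad U_i=\dot Q_i+\dot\theta_i\,Q_i\,\partial_1z_i\in\Qc_3 .
\]
Write $\partial_1z_i=t^{d_1}\varphi_i(x)$, where $d_1\in\{1,2\}$ and $\|\varphi_i\|\ge c$ by (A.2). The coefficient of $t^{s+d_1}$ in $U_i$ is $\dot\theta_iQ_{i,s}\varphi_i$, to which $\dot Q_i$ does not contribute. For polynomials of bounded degree, compactness gives $\|Q_{i,s}\varphi_i\|\ge c\|Q_{i,s}\|\|\varphi_i\|$. Therefore
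\[
|\dot\theta_i|\le C\|U_i\|/\lambda_s,\qquad\|\dot Q_i\|\le\|U_i\|+C\rho^{-2}|\dot\theta_i| .
\]
By $\Ec$, $\|P_J\sum_{i\in J}U_iv_i\|\ge\rho\sum_{i\in J}\|U_i\|$. So the least singular value of this partial derivative is at least $c\rho^3\lambda_s\ge\lambda_s^2$. This means that $\mathcal B_{I,J,s}$ occurs, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}\label{sec:inverse}
Put
\[
m_1=(M+1)m,\qquad\overline m=m_1+1,\qquad\ell=\max\{\ell_0,\ 4\overline m+3^{m_1}\},\qquad\beta'=3^{m_1}\beta(\ell).
\]
Take $r$ and $\tau$ from Lemma~\ref{lem:jets} for this $\ell$. Define $\rho_0=\tau^2$, $\rho_{s+1}=\rho_s^{\beta'+2}$ and $\rho=\rho_{m_1+1}$. We work on the event of Proposition~\ref{prop:locate}, where $\pi_i^0\ge\tau/k_0$. We prove the theorem with $\Lambda=\rho^{-\ell_0-1}$, which has the stated form. Write $h=h(p_G,p_{G_0})$. If $h>\rho^{\ell_0}$, both inequalities hold because $\Omega$ is bounded. So assume that $h\le\rho^{\ell_0}$.

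\paragraph{Step 1 - A gap between scales:}
By Proposition~\ref{prop:locate}, all but at most $m_1$ fitted atoms can be paired with distinct true atoms at distance at most $\rho$. Hence one of the intervals $(\rho_{s+1},\rho_s]$, $0\le s\le m_1$, contains no distance from a fitted atom to its nearest true atom. Fix such an $s$.

Let $\mathcal A_i$ index the fitted atoms within $\rho_{s+1}$ of $\theta_i^0$. These sets are disjoint, and $|\mathcal A_i|\le\overline m$. The other fitted atoms are called \emph{far}. There are at most $m_1$ of them, and each is farther than $\rho_s$ from every true atom.

\paragraph{Step 2 - Local expansions:}
Put $F_i=\sum_{j\in\mathcal A_i}\pi_je^{z_j'-z_i}-\pi_i^0$, and let $Q_i\in\Qc_{4\overline m}$ be its part of degree at most $4\overline m$ in $t$. Apply Lemma~\ref{lem:single} at each $x\in\Ball$, integrate over $x$, and use (A.2). For every positive integer $m'$ with $|\mathcal A_i|\le m'\le\overline m$, this gives
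\begin{equation}\label{eq:local}
\sum_{j\in\mathcal A_i}\pi_j\big(|\theta_{1j}'-\theta_{1i}^0|^{2m'}+|\theta_{2j}'-\theta_{2i}^0|^{m'}\big)\le C\|Q_i\| .
\end{equation}
The terms of $F_i-Q_i$ come from powers of $z_j'-z_i$ of order at least $2\overline m+1$. So \eqref{eq:local} with $m'=\overline m$ yields $\|F_i-Q_i\|\le C\rho_{s+1}\|Q_i\|$. Write $\Gamma=\sum_i\|Q_i\|$. By \eqref{eq:hellinger},
\begin{equation}\label{eq:withfar}
\Big\|\sum_iQ_iv_i+\sum_{j\text{ far}}\pi_jv_j'\Big\|\le C(h+\rho_{s+1}\Gamma).
\end{equation}

\paragraph{Step 3 - Removing the far atoms:}
We remove them one at a time with operators of the form \eqref{eq:operator}. After $a$ such operators have been applied, the coefficient of each remaining far atom lies in $\Qc_a$. The product $\prod_{s'=0}^{2a}(T-Tz_j'-s')$ then annihilates the term of the far atom $j$. Fewer than $3^{m_1}$ operators are needed in total.

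Each operator has norm $\lessapprox1$. By \eqref{eq:loj}, each multiplies the norm of the coefficient of every $v_i$ by at least $c\rho_s^{\beta(\ell)}$. These coefficients stay in $\Qc_\ell$. Thus \eqref{eq:withfar} and $\Ec$ give
\[
\tau\rho_s^{\beta'}\Gamma\lessapprox h+\rho_{s+1}\Gamma .
\]
Since $\rho_s\le\tau^2$, it follows that $\Gamma\le\rho_s^{-\beta'-1}h+\rho_s\Gamma$. Hence
\begin{equation}\label{eq:decouple}
\sum_{i=1}^{k_0}\|Q_i\|\le h/\rho .
\end{equation}

\paragraph{Step 4 - Conclusion:}
The constant term of $Q_i$ is $\sum_{j\in\mathcal A_i}\pi_j-\pi_i^0$. By \eqref{eq:decouple} its absolute value is at most $\rho^2<\pi_i^0$. So every $\mathcal A_i$ is nonempty, and therefore $|\mathcal A_i|\le m$. Summing the constant terms shows that the far atoms have total weight at most $h/\rho$.

Transport as much mass as possible from each $\mathcal A_i$ to $\theta_i^0$, and move the rest arbitrarily. The rest has mass at most $Ch/\rho$. Then \eqref{eq:local} with $m'=m$ and \eqref{eq:decouple} give $\Wt^{2m}(G,G_0)\le Ch/\rho$. This proves (b).

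If $m=1$, each $\mathcal A_i$ consists of one atom $j$. The coefficient of $t$ in $Q_i$ is $\pi_j\big(h_1(\cdot,\theta_{1j}')-h_1(\cdot,\theta_{1i}^0)\big)$, so $\pi_j|\theta_{1j}'-\theta_{1i}^0|\le C\|Q_i\|$. Together with \eqref{eq:local}, this proves (a). \qed

\medskip
Inequality \eqref{eq:decouple} also gives the sharper exponents mentioned in Section~\ref{sec:upper}. Let $h_1$ be a linear regression, with or without intercept, and let $h_2^2=\theta_2$. The coefficient of $t^2(x^{(u)})^2$ in $Q_i$ is half the weighted sum of squared errors in the $u$th slope. If there is no intercept, the coefficient of $t^4x^0$ is $\frac18\sum_{j\in\mathcal A_i}\pi_j(\theta_{2j}'-\theta_{2i}^0)^2$. Each of these coefficients is at most $C\|Q_i\|$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
We show that replacing one expert by an independent copy can be offset by a small change in the weights of the others.

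\paragraph{Step 1 - The data depend on few linear functionals:}
Let $\epsilon'=\min\{\epsilon,\epsilon_0\}$, where $\epsilon_0$ is a small constant. Partition the support of $\Pi$ into at most $C$ cells of diameter at most $\epsilon'$. Fix a point $\theta^*$ in each cell. For $\theta$ in that cell write $z_\theta-z_{\theta^*}=ta_\theta(x)+t^2b_\theta(x)$, so that $|a_\theta|,|b_\theta|\le C\epsilon'$ on $\mathcal X$.

Consider the Gaussian density in $y$ with mean $h_1(x,\theta_1^*)+\zeta a_\theta(x)$ and variance $h_2^2(x,\theta_2^*)+2\zeta^2b_\theta(x)$. It is holomorphic in $\zeta$ on the disc $|\zeta|\le(\epsilon')^{-1/4}$, and its $L^1(dy)$ norm is bounded there, uniformly in $x$. Taking Fourier transforms shows that its $s$th Taylor coefficient is
\[
H_s\big(a_\theta(x),b_\theta(x)\big)\,(-\partial_y)^sf\big(y\,|\,h_1(x,\theta_1^*),h_2(x,\theta_2^*)\big).
\]
By Cauchy's estimate, the terms with $s>r$ contribute at most $C(\epsilon')^{r/4}$ in $L^1$ at $\zeta=1$.

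Let $\mathcal F$ be spanned by the functions $\theta\mapsto\mathbf 1\{\theta\in\text{cell}\}\,H_s(a_\theta(x),b_\theta(x))$, over all cells, all $0\le s\le r$ and all $x\in\mathcal X$. This space contains the constants. Take $r=\lceil C\log(nk_0)/\log(2+1/\epsilon)\rceil$. If two mixing measures give the same integral to every function in $\mathcal F$, then $V(p_G,p_{G'})\le1/(nk_0)$. The laws of the two samples are then within $1/k_0$ in total variation.

We claim that $\dim\mathcal F\le Cr^{\Db}$. The contribution of one cell is the rank of the kernel
\[
(\theta;t,x)\mapsto\sum_{s\le r}H_s\big(a_\theta(x),b_\theta(x)\big)t^s .
\]
This kernel is a polynomial of degree at most $Cr$ in $\theta$, so its rank is at most $Cr^q$. Next, let $\mathcal W$ be the finite-dimensional span of all the polynomials $\partial_uz_\theta$. It contains $ta_\theta$ and $t^2b_\theta$, because $\Omega$ is convex. As a function of $(t,x)$, the kernel lies in the span of products of at most $r$ elements of $\mathcal W$. By the theory of the Hilbert polynomial, this span has dimension at most $Cr^{\trdeg\mathcal W}$. The claim follows.

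\paragraph{Step 2 - One expert is a small combination of the others:}
Write $g=\alpha g_1+(1-\alpha)g_2$, where $\alpha>0$, both $g_1$ and $g_2$ are densities, and $\sqrt{g_1}$ is smooth with compact support. Let $J$ be the set of $i\ge2$ whose weight is drawn from $g_1$. Then $|J|$ is binomial, and $\mathbb E(|J|+1)^{-1}\le1/(\alpha k_0)$. Let $\theta_0^0\sim\Pi$ be an additional independent atom. Let $\phi_i$ be the vector of values of a basis of $\mathcal F$ at $\theta_i^0$.

For $a\in\{0,1\}$, form the matrix with rows $\phi_i$, $i\in\{a\}\cup J$. Let $K$ be the orthogonal projection onto its column space, and put $\chi_a=K_{aa}$. The rows are exchangeable given $J$, and $\operatorname{tr}K\le\dim\mathcal F$. Hence
\begin{equation}\label{eq:leverage}
\mathbb E\chi_a\le\dim\mathcal F/(\alpha k_0).
\end{equation}
We also have $(1-\chi_a)\phi_a=\sum_{i\in J}K_{ai}\phi_i$ and $\sum_{i\in J}K_{ai}^2=\chi_a(1-\chi_a)$. So, when $\chi_a\le1/2$,
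\[
\phi_a=\sum_{i\in J}c_i^{(a)}\phi_i\qquad\text{with}\quad|c^{(a)}|^2\le2\chi_a .
\]

\paragraph{Step 3 - Coupling:}
Condition on $J$, on all the parameters, and on the weights outside $J$. Suppose that $\chi_0,\chi_1\le1/2$, and put $y=w_1(c^{(1)}-c^{(0)})\in\R^J$. Since $\sqrt{g_1}$ is smooth, the Hellinger distance between $g_1^{\otimes J}$ and its translate by $y$ is at most $C|y|$. So we can draw $w_J$ and $\widetilde w_J$, each with law $g_1^{\otimes J}$, such that $\widetilde w_J=w_J+y$ except with probability $C|y|$. If $\max\{\chi_0,\chi_1\}>1/2$, draw them independently and count the coupling as failed. In either case the probability of failure is at most $C(\sqrt{\chi_0}+\sqrt{\chi_1})$.

Let $\widetilde G_0$ be obtained from $G_0$ by replacing $\theta_1^0$ with $\theta_0^0$ and $w_J$ with $\widetilde w_J$. Then $\widetilde G_0$ has the law of $G_0$ and is independent of $\theta_1^0$. When the coupling succeeds,
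\[
w_1\phi_1+\sum_{i\in J}w_i\phi_i=w_1\phi_0+\sum_{i\in J}\widetilde w_i\phi_i .
\]
Because $1\in\mathcal F$, the two total weights are then equal, and $G_0$ and $\widetilde G_0$ agree on $\mathcal F$. By Step 1 and \eqref{eq:leverage}, the distance in (a) is at most $C(r^{\Db}/k_0)^{1/2}+1/k_0$. This proves (a).

By symmetry, the expected fraction in (b) is the probability that $\theta_1^0$ lies within $\delta$ of an estimated atom. Under the product of the marginals, this probability is at most the first term in (b). Part (a) completes the proof. \qed

\section{Discussion}\label{sec:discussion}
For random polynomial experts with $D=\Db$, the logarithm of the sample complexity grows as $k_0^{1/D}$, up to a factor $\log k_0$. The number $D$ is the rank of an explicit matrix and never exceeds $d+1$. Once that limit is reached, adding parameters to an expert does not change the exponent. Adding informative covariates does.

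Several questions remain. For a fixed law of the experts, our bounds differ by a factor $\log k_0$ in the exponent. For nonlinear experts with $D<\Db$, the two exponents themselves differ. Covariate-dependent gates and non-polynomial experts fall outside the proof, because the operators \eqref{eq:operator} then do not act within a fixed finite-dimensional space of coefficients. We also do not know what can be recovered when $k$ is a large multiple of $k_0$. Finally, the upper bound is attained by the global maximizer of the likelihood. We do not know whether an algorithm whose running time is polynomial in $n$ can attain it.

\appendix

\section{Remaining proofs}\label{app:remaining}

\subsection{Proof of Proposition~\ref{prop:D}}
By (A.2), the polynomials $\partial_1z_\theta,\dots,\partial_qz_\theta$ are linearly independent for every $\theta\in\Omega$. They are nonconstant and involve $d+1$ variables. This gives the chain of inequalities, and hence equality when $D=\min\{q,d+1\}$. For affine experts the derivatives do not depend on $\theta$, so $D=\Db$.

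If $\max\{q_1,q_2\}\ge2$, two of the derivatives have the form $t^s\varphi_1$ and $t^s\varphi_2$, with $\varphi_1/\varphi_2$ a nonconstant function of $x$. These are algebraically independent, so $D\ge2$.

For $d=1$ it remains to treat $D=1$ and $q\ge2$, which forces $q_1=q_2=1$. Then $\partial_1z$ depends only on $\theta_1$ and $\partial_2z$ only on $\theta_2$. They are algebraically dependent for every pair $(\theta_1,\theta_2)$. So all these polynomials are algebraic over the field generated by any one of them, and $\Db=1$. \qed

\subsection{Proof of Theorem~\ref{thm:mle}}
Part (a) follows from Theorem~\ref{thm:inverse} and Proposition~\ref{prop:density}, after absorbing the factor $k$ into $\Lambda$. The cost that defines $\Wt^{2m}$ is at least $c|\theta-\theta'|^{2m}$ on $\Omega$. Hence $W_1\le C\Wt$, and
\[
\pi_i^0\,\dist(\theta_i^0,\operatorname{supp}\Gh)^{2m}\le C\,\Wt^{2m}(\Gh,G_0).
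\]
Since $\pi_i^0\ge1/\Lambda$, both errors in (b) are at most $C(\Lambda^3\log n/n)^{1/(4m)}$. This is below $n^{-1/(5m)}$ once $n$ exceeds a fixed power of $\Lambda$. Enlarging the constant in $\Lambda$ gives (b). \qed

\subsection{Proofs of Corollaries~\ref{cor:complexity} and~\ref{cor:gmm}}
In both parts of Corollary~\ref{cor:complexity}, $G_0$ is $A$-smooth for a fixed $A$. The upper bounds follow from Theorem~\ref{thm:mle}(b) with $m=1$ and $n=\lceil\Lambda k_0^{15}\rceil$.

For the lower bounds, use Theorem~\ref{thm:lower}(b) with $k=2k_0$ and $\delta=k_0^{-3}$. Its first term is $O(1/k_0)$ in both cases. In part (a), $\varepsilon_n\le1/4$ when $\log n\le ck_0^{1/D}$ and $k_0$ is large. In part (b), $\epsilon=\sqrt q/k_0$, so the same holds when $\log n\le ck_0^{1/D}\log k_0$. With uniform $g$, the law in part (b) is $q$-smooth. This gives the last assertion.

For Corollary~\ref{cor:gmm}, let $Z\sim p_G$. Let $X$ be independent of $Z$ and uniform on a closed ball that avoids the origin. The pair $(X,X^\top Z)$ follows a GMCF with $h_1=\mu^\top x$ and $h_2^2=x^\top\Sigma x$, which satisfies (A.1) and (A.2). The derivatives of $z_\theta$ are multiples of $tx^{(u)}$ and $t^2x^{(u)}x^{(u')}$, so $D=\Db=d$.

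Passing from $Z$ to $(X,X^\top Z)$ does not increase Hellinger distance, so Theorem~\ref{thm:inverse} transfers. The proof of Proposition~\ref{prop:density} applies unchanged, and Theorem~\ref{thm:mle} follows. For Theorem~\ref{thm:lower}, only Step 1 changes. Expand the density of $N(\mu^*+\zeta(\mu-\mu^*),\Sigma^*+\zeta^2(\Sigma-\Sigma^*))$ in $\zeta$. Its $s$th coefficient is the operator $H_s(a_\theta(-\nabla),b_\theta(-\nabla))$ applied to the density of $N(\mu^*,\Sigma^*)$. On each cell, the coefficients of this operator belong to the same space $\mathcal F$. The rest of the proof is identical. \qed

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:cover}}
We may assume that $R\le N$, since otherwise $Z$ is empty. Divide the box into at most $\eta^{-5N}$ boxes of diameter at most $\eta/(2L)$. Consider one that contains a point $y_0\in Z$. Let $U$ be the span of the top $R$ right singular vectors of $F'(y_0)$.

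For $y,y'\in Z$ in this small box, let $a$ and $b$ be the lengths of the components of $y-y'$ in $U$ and $U^\perp$. The derivative $F'$ differs from $F'(y_0)$ by at most $\eta/2$ there. So
\[
2\delta\ge\|F(y)-F(y')\|\ge\eta a-\tfrac\eta2(a+b),\qquad\text{that is,}\qquad a\le4\delta/\eta+b .
\]
Cover the projection of the small box on $U^\perp$ by at most $(3/\delta)^{N-R}$ balls of radius $\delta$. Within the small box, the part of $Z$ above one ball has diameter at most $4\delta/\eta+4\delta\le5\delta/\eta$. Its projection on $\R^{N_1}$ has measure at most $(5\delta/\eta)^{N_1}$. The total measure is therefore at most
\[
\eta^{-5N}(3/\delta)^{N-R}(5\delta/\eta)^{N_1}\le\eta^{-8N}\delta^{R-N_2}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:single}}
The argument is the sign-change method used for this problem by \citet{Zhang26}. Bounds that allow vanishing weights also appear in \citet{NLRH26}. We include a proof of the exact form that we need.

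A nonzero linear combination of $m+1$ univariate Gaussian densities with distinct variances has at most $2m$ zeros \citep[Proposition~7]{KMV10}. The number of sign changes cannot increase in a pointwise limit. So every combination of $m+1$ Gaussian densities, and every pointwise limit of such combinations, has at most $2m$ sign changes.

We use induction on $m$, the empty sum being trivial. Rescaling $(a_j,b_j)$ to $(a_j/\varrho,b_j/\varrho^2)$, with $\varrho=\max_j\varrho_j$, reduces the claim to the case $\max_j\varrho_j=1$. If the claim fails, there is a sequence of such configurations with
\[
\sum_j\pi_j\varrho_j^{2m}=1\qquad\text{and}\qquad\sum_j\pi_jH_s(a_j,b_j)\to0\quad(1\le s\le2m).
\]
Pass to a subsequence along which every $(a_j,b_j)$ converges. Let $\mathcal C$ index those that tend to zero, so that $m_0=|\mathcal C|<m$. The weights outside $\mathcal C$ are bounded, and we may assume that they converge. Then $\sum_{\mathcal C}\pi_jH_s(a_j,b_j)$ has a limit $c_s$ for $1\le s\le2m$.

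By the induction hypothesis $\sum_{\mathcal C}\pi_j\varrho_j^{2m_0}$ is bounded, so $\sum_{\mathcal C}\pi_j\varrho_j^{2m_0+1}\to0$. It follows that $c_s=0$ for $s>2m_0$, and that some weight outside $\mathcal C$ has a positive limit.

Let $\varphi_{a,b}$ be the $N(a,3+2b)$ density. By Taylor's formula, $\sum_j\pi_j(\varphi_{a_j,b_j}-\varphi_{0,0})$ converges pointwise to
\[
\psi=\sum_{s=1}^{2m_0}c_s(-\partial_y)^s\varphi_{0,0}+\sum_{j\notin\mathcal C}\pi_j(\varphi_{a_j,b_j}-\varphi_{0,0}),
\]
where the second sum uses the limiting values. Its Laplace transform is
\[
e^{3t^2/2}\Big(\sum_{s=1}^{2m_0}c_st^s+\sum_{j\notin\mathcal C}\pi_j(e^{a_jt+b_jt^2}-1)\Big)=O(t^{2m+1}).
\]
The transform is not identically zero, because distinct functions $e^{at+bt^2}$ are linearly independent over the polynomials. Thus $\psi$ is a nonzero analytic function that is orthogonal to all polynomials of degree at most $2m$. But $\psi$ has at most $2m$ sign changes, so its product with some nonzero polynomial of degree at most $2m$ is nonnegative. This is a contradiction. \qed

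\section{Convergence rate of density estimation}\label{app:density}
We prove Proposition~\ref{prop:density}. The claim is trivial for $k>n$, so let $k\le n$. The $\theta$-gradient of the conditional density of one expert has an integrable envelope in $y$, uniformly over $\mathcal X\times\Omega$. Partition $\Omega$ into at most $n^C$ cells of diameter at most $cn^{-2}$.

Given $G\in\Oc_k(\Omega)$, replace the density of each expert by its supremum over the corresponding cell. Round each weight up to a multiple of $cn^{-2}/k$. This gives a function $U\ge p_G$ with $\int(U-p_G)\le n^{-2}$. There are at most $n^{Ck}$ such functions.

If $h^2(p_G,p_{G_0})>\varepsilon$, then $\int\sqrt{Up_{G_0}}\le1-\varepsilon+1/n$. By Markov's inequality,
\[
\mathbb P\Big(\prod_{i=1}^n\frac{U(X_i,Y_i)}{p_{G_0}(X_i,Y_i)}\ge1\Big)\le e^{1-n\varepsilon}.
\]
The likelihood of $\Gh$ is at least that of $G_0$. A union bound gives $\mathbb P(h^2(p_{\Gh},p_{G_0})>\varepsilon)\le n^{Ck}e^{1-n\varepsilon}$. Take $\varepsilon$ to be a large multiple of $k\log n/n$. \qed

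\end{document}
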